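# Decentralized Learning of Gaussian Graphical Models from Signs Sent over Unknown Noisy Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $d$ sensors observes one coordinate of a Gaussian vector and sends its sign to a fusion center over a binary symmetric channel. The crossover probabilities are unknown and may all differ. For Gaussian trees with additive noise, and for Ising trees with bit flips, unknown unequal noise is known to make exact structure recovery impossible. We prove that this obstruction disappears for the signs of a Gaussian vector. Among connected totally positive models with enough nodes, a class that contains all large trees, the received bits determine every correlation and every channel. They also do so for almost every Gaussian model with $d\ge6$. If the crossover probabilities are at most $(1-q)/2$, the minimax number of samples for estimating a totally positive model to entrywise accuracy $\zeta$ has order $q^{-8}\zeta^{-2}\log d$. A tree whose diameter exceeds a constant is recovered exactly from order $q^{-4}\log d$ samples, which is optimal even when the channels are known. Stars of fixed size need order $q^{-8}$ samples.

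**Index Terms:** Structure learning, Gaussian graphical model, sign quantization, unknown noise, total positivity, Chow-Liu algorithm.

## I. Introduction

In decentralized learning from vertically distributed data, each sensor holds one coordinate of every sample, and a fusion center (FC) has to infer how the coordinates depend on each other. A simple message is the sign of each measurement. The signs arrive with errors, and the FC may not know how reliable each sensor is. A weak observed correlation can then come from a weak dependence or from a bad channel. This paper asks whether the data can tell the two apart.

### A. Motivation and Literature Review

Tavassolipour *et al.* [2] showed that the Chow-Liu algorithm [3] recovers a tree-structured Gaussian graphical model (GGM) from error-free signs. Hussain [1], whose model we take as our starting point, added binary symmetric channels (BSCs) with a common crossover probability and bounded the probability that two edges are wrongly ordered. Related bounds for noisy trees appear in [4], and covariance estimation from error-free signs is analyzed in [5].

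Unequal channels change the problem. If the middle sensor of a chain is noisy enough, Chow-Liu bypasses it at every large sample size. Pilot symbols do not help when the errors arise inside the sensor, as with a faulty comparator or deliberate misreporting.

The known results on unknown unequal noise are mostly negative. Gaussian trees with additive noise [6] and Ising trees with bit flips [7] are identifiable only up to exchanges of leaves with their neighbors. Later work gives better algorithms for this equivalence class [8], and obtains exact recovery by restricting the relative noise levels [9]. Exact recovery is sometimes possible for tree models on three or more symbols, but not for binary ones [10]. The signs of a Gaussian tree are binary, but they are not Markov on the tree. We use this failure of the Markov property to identify the channels.

The idea that a known nonlinearity can identify a nuisance parameter appears in probit regression with misclassified responses [11], where the covariates are observed, and in phylogenetics [12]. In our problem no coordinate is observed without noise.

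### B. Contributions

- **Identifiability.** Theorem 1 shows that moments of orders two and four determine the model and all channels for large connected totally positive GGMs, with or without cycles. Theorem 2 shows this for almost every GGM on six or more nodes.
- **Estimation.** Theorem 3 gives a polynomial-time estimator and a matching lower bound.
- **Trees.** Theorem 4 gives exact recovery. For trees of large diameter, not knowing the channels costs only a constant factor in samples.

The dependence on dimension, noise level and accuracy is explicit. The constants that depend on the range of the correlations are not: they come from compactness, and the number of nodes required in Theorem 1 comes from Ramsey's theorem.

### C. Paper Organization and Notations

Section II states the problem. Sections III, IV and V treat identifiability, estimation and tree recovery, and Section VI concludes. The lemmas and Theorem 2 are proved in the appendices.

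For a vector $\mathbf t$ and a set $A$, we write $t_A=\prod_{i\in A}t_i$. Vector inequalities are coordinatewise. We fix $0<\alpha<\beta<1$. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ depend only on $\alpha$ and $\beta$.

## II. Preliminaries and Problem Statement

### A. Gaussian Graphical Models and Total Positivity

Let $\mathbf X\sim\mathcal N(0,\Sigma)$, where $\Sigma=(\rho_{ij})$ is a positive definite correlation matrix. Its graph joins $i$ and $j$ when $(\Sigma^{-1})_{ij}\ne0$. Its *angles* are $\theta_{ij}=\arcsin\rho_{ij}$ for $i\ne j$.

**Definition 1.** $\Sigma$ is *totally positive* (MTP$_2$) if the off-diagonal entries of $\Sigma^{-1}$ are nonpositive. It is *positive MTP$_2$* if, in addition, all $\rho_{ij}>0$. It is *signed MTP$_2$* if it becomes MTP$_2$ after the signs of some coordinates are changed.

We use the following standard facts [13]. Principal submatrices of an MTP$_2$ matrix are MTP$_2$, so all regression coefficients are nonnegative. Its entries are nonnegative, and they are positive if its graph is connected. Consequently, a signed MTP$_2$ matrix with positive entries is MTP$_2$, and every signed MTP$_2$ matrix satisfies

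$$|\rho_{ik}|\ge|\rho_{ij}\rho_{jk}|.\tag{1}$$

Every tree model is signed MTP$_2$, and its correlations multiply along paths.

For $\kappa>0$, let $\mathcal K_m(\kappa)$ be the set of $m\times m$ signed MTP$_2$ correlation matrices with $\kappa\le|\rho_{ij}|\le\beta$ for all $i\ne j$.

**Lemma 1 (Two properties of the class).**

1. $\mathcal K_m(\kappa)$ is compact.
2. Let $\eta=(1-\beta)^2/10$. Any six angles in $(0,\arcsin\beta]$ whose ratios are at most $e^\eta$ define a positive MTP$_2$ matrix of size four.

*Proof.* See Appendix A.

### B. Problem Statement

Sensor $i$ sends $U_i=\operatorname{sign}X_i$. The FC receives $Y_i$, which equals $-U_i$ with probability $\epsilon_i<1/2$ and equals $U_i$ otherwise. The flips are independent of each other and of the data. We call $q_i=1-2\epsilon_i\in(0,1]$ the *gain* of channel $i$. The FC sees $n$ independent copies of $\mathbf Y$ and knows neither $\Sigma$ nor $\mathbf q$.

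Put $S_A(\Sigma)=\mathbb E\prod_{i\in A}U_i$. This is an analytic function of $\Sigma$, and it vanishes when $|A|$ is odd. The observable moments are

$$\mu_A=\mathbb E\prod_{i\in A}Y_i=q_AS_A(\Sigma),\qquad\text{where }S_{ij}=\frac2\pi\theta_{ij}.\tag{2}$$

Their empirical versions are denoted by $\hat\mu_A$.

### C. Chow-Liu Algorithm

Let $\mathcal T_d$ be the set of tree models on $d$ nodes whose edge correlations have absolute values in $[\alpha,\beta]$. In such a model, each edge on the path between nonadjacent nodes $j,k$ has absolute correlation at least $|\rho_{jk}|+\alpha(1-\beta)$. The maximum weight spanning tree for weights $|\hat\rho_{ij}|$ is therefore the true tree whenever

$$\max_{i\ne j}|\hat\rho_{ij}-\rho_{ij}|<\alpha(1-\beta)/2.\tag{3}$$

### D. Related Formulas and Inequalities

For a matrix on four nodes $i,j,k,l$, we write $S$ for $S_{\{i,j,k,l\}}$. The Schläfli-Plackett formula [14] states that

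$$\frac{\partial S}{\partial\theta_{ij}}=\frac4{\pi^2}\arcsin\rho_{kl\cdot ij},\tag{4}$$

where $\rho_{kl\cdot ij}$ is the partial correlation of $X_k,X_l$ given $X_i,X_j$.

The lower bounds use the Fano-Le Cam method [15, Theorems 2.2 and 2.5]. Suppose that $m+1\ge2$ models have pairwise disjoint sets of correct answers. If their one-sample laws satisfy $nD(P_j\|P_0)\le c_0\log(m+1)$ for all $j$, where $c_0>0$ is absolute, then every estimator fails with probability greater than $1/4$ on one of them.

If $b$ bits pass through BSCs with gains at most $1/2$, every output has probability at least $4^{-b}$. For two such output laws, $D\le\chi^2$ and Parseval's identity give

$$D(P\|P')\le2^b\sum_A(\mu_A-\mu'_A)^2.\tag{5}$$

## III. Identifiability in the Presence of Unknown Channels

### A. Rescaling Four Sensors

For a positive vector $\mathbf t$, let $\mathbf t*\Sigma$ be the unit-diagonal matrix with angles $t_it_j\theta_{ij}$. Suppose that $(\Sigma,\mathbf q)$ and $(\Sigma',\mathbf q')$ have the same moments of orders two and four, and put $t_i=q_i/q'_i$. By (2),

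$$\Sigma'=\mathbf t*\Sigma,\qquad\Lambda_A(\mathbf t)=\Lambda_A(\mathbf 1)\ \text{ for }|A|=4,\qquad\text{where }\Lambda_A(\mathbf t)=\frac{S_A(\mathbf t*\Sigma)}{t_A}.\tag{6}$$

We must show that (6) forces $\mathbf t=\mathbf 1$.

**Definition 2 (Defect).** The *defect* of node $i$ in a positive definite $4\times4$ correlation matrix is

$$\Delta_i=S-\sum_{j\ne i}\theta_{ij}\frac{\partial S}{\partial\theta_{ij}}.$$

Wherever $\mathbf t*\Sigma_A$ is positive definite, the chain rule gives

$$\frac{\partial\Lambda_A}{\partial\log t_i}=-\frac{\Delta_i(\mathbf t*\Sigma_A)}{t_A}.\tag{7}$$

**Lemma 2 (Positive defect).** Let $\Sigma$ be positive definite on $\{0,1,2,3\}$. Let $R$ be its block on $\{1,2,3\}$, and let $\mathbf s=(\rho_{01},\rho_{02},\rho_{03})^T$. If $R$ is MTP$_2$, $\mathbf s>0$ and $R^{-1}\mathbf s\ge0$, then $\Delta_0>0$. In particular, all four defects of a positive MTP$_2$ matrix are positive.

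Rescaling does not preserve total positivity, so Lemma 2 gives only local information. The next two lemmas allow large rescalings.

**Lemma 3 (One rescaled sensor).** Let $\Sigma$ and $\Sigma'=(t,1,1,1)*\Sigma$ both be positive MTP$_2$, with $0<t<1$. Then $S(\Sigma')>tS(\Sigma)$.

**Lemma 4 (Weak correlations).** There is an absolute constant $\theta_*>0$ with the following property. If a $4\times4$ positive MTP$_2$ matrix $\Sigma$ has all angles at most $\theta_*$, then $\mathbf t*\Sigma$ is positive definite with positive defects for every $\mathbf t\in(0,1]^4$.

*Proof.* Lemmas 2–4 are proved in Appendix B.

### B. Totally Positive Models

**Theorem 1 (Identifiability).** For every $\beta<1$ there is an integer $N=N(\beta)\ge7$ such that the following holds for $d\ge N$. Let $\Sigma,\Sigma'$ be signed MTP$_2$, with connected graphs and all off-diagonal entries at most $\beta$ in absolute value. Let $\mathbf q,\mathbf q'\in(0,1]^d$. If $(\Sigma,\mathbf q)$ and $(\Sigma',\mathbf q')$ have the same moments of orders two and four, then $\Sigma=\Sigma'$ and $\mathbf q=\mathbf q'$.

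*Proof.* By (2), the two matrices have the same sign pattern. After a common change of signs, both are positive MTP$_2$.

Partition $(0,\arcsin\beta]$ into a *low* interval, consisting of the angles at most $\theta_*/2$, and finitely many intervals with endpoint ratio at most $e^\eta$. Color each pair $ij$ by the ordered pair of intervals containing $\theta_{ij}$ and $\theta'_{ij}$. Let $N$ be twice the Ramsey number that guarantees a monochromatic set of five nodes with this many colors.

Exchanging the two models inverts $\mathbf t$, so we may assume that $t_i\le1$ for at least half of the nodes. Choose a monochromatic set of five such nodes. Remove one with the largest $t_i$, and call the remaining set $A$.

We claim that $\mathbf 1$ can be joined to $(t_i)_{i\in A}$ by a coordinatewise nonincreasing path $\mathbf u$ along which $\mathbf u*\Sigma_A$ is positive definite with positive defects. Since $\theta'_{ij}\le\theta_{ij}$ on the five nodes, there are three cases.

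*Case 1: the angles $\theta_{ij}$ are low.* Lemma 4 applies along the straight segment.

*Case 2: the angles $\theta'_{ij}$ are not low.* Take $u_i=t_i^\lambda$ for $0\le\lambda\le1$. The angles $\theta_{ij}^{1-\lambda}(\theta'_{ij})^\lambda$ have ratios at most $e^\eta$, so Lemmas 1 and 2 apply.

*Case 3: the $\theta'_{ij}$ are low and the $\theta_{ij}$ are not.* Let $\bar t=\max_{i\in A}t_i$. First decrease all four coordinates together from $1$ to $\bar t$. The ratios of the angles do not change, so Lemmas 1 and 2 apply. If $i\in A$ attains $\bar t$ and $j$ is the removed node, then

$$\bar t^{\,2}\theta_{ij}\le t_it_j\theta_{ij}=\theta'_{ij}\le\theta_*/2.$$

We have therefore reached a positive MTP$_2$ matrix with all angles at most $e^\eta\theta_*/2\le\theta_*$. Lemma 4 covers the rest of the path.

By (7), $\Lambda_A(\mathbf t)>\Lambda_A(\mathbf 1)$ unless $t_i=1$ throughout $A$. So (6) gives $t_i=1$ on $A$.

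Finally, take any other node $i$ together with three nodes of $A$. Lemma 3 and (6) exclude $t_i<1$. With the models exchanged, they exclude $t_i>1$. Hence $\mathbf t=\mathbf 1$. ∎

**Remark 1.** If $\beta\le\sin\theta_*$, then Lemma 4 applies to any four nodes with $t_i\le1$, and $N=7$ suffices.

### C. Models without a Positivity Assumption

**Theorem 2 (Generic identifiability).** Let $d\ge6$. For Lebesgue-almost every positive definite correlation matrix $\Sigma$ and every $\mathbf q\in(0,1]^d$, the moments of orders two and four distinguish $(\Sigma,\mathbf q)$ from every other pair $(\Sigma',\mathbf q')$ with $\Sigma'$ positive definite and $\mathbf q'\in(0,1]^d$.

*Proof.* See Appendix C.

**Remark 2.** For $d\le4$ there are more parameters than nonconstant moments. Theorems 1 and 2 also cover asymmetric binary channels: if $\mathbb E[Y_i\mid U_i]=b_i+q_iU_i$, then the central moments of $\mathbf Y$ satisfy (2).

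## IV. Learning the Channels and the Correlations from Noisy Data

From now on, the gains lie in $[q,1]$ for a known $q>0$. Let $\mathcal P_d(\alpha)$ consist of the signed MTP$_2$ matrices with $|\rho_{ij}|\le\beta$ for which every component of the graph $\{ij:|\rho_{ij}|\ge\alpha\}$ has at least $N$ nodes. For $d\ge N$, it contains $\mathcal T_d$.

**Lemma 5 (Stability).** There are $\nu_0,C>0$, depending only on $\kappa$ and $\beta$, with the following property. Let $\Sigma,\Sigma'\in\mathcal K_N(\kappa)$, let $\mathbf t>0$, and let $\nu\le\nu_0$. If

$$|S_A(\Sigma')/t_A-S_A(\Sigma)|\le\nu\quad\text{for all }A\text{ with }|A|\in\{2,4\},$$

then $\max_i|\log t_i|\le C\nu$.

To find sets of nodes to which this lemma applies, we first estimate the gains up to a constant factor. For a tolerance $\nu>0$, define

$$g_i^2=\max_{j,k}\frac{(|\hat\mu_{ij}|-\nu q^2)_+\,(|\hat\mu_{ik}|-\nu q^2)_+}{|\hat\mu_{jk}|+\nu q^2},\qquad\tilde\rho_{ij}=\frac{|\hat\mu_{ij}|}{g_ig_j},$$

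where $i,j,k$ are distinct. Put $K=8/\alpha^4$.

**Lemma 6 (Coarse correlations).** Let $\Sigma\in\mathcal P_d(\alpha)$, or let $\Sigma\in\mathcal T_d$ with $d\ge3$. If $\nu\le\alpha^2/16$ and $|\hat\mu_{ij}-\mu_{ij}|\le\nu q^2$ for all pairs, then

$$K^{-1}(|\rho_{ij}|-2\nu)\le\tilde\rho_{ij}\le K(|\rho_{ij}|+\nu).$$

*Proof.* Lemmas 5 and 6 are proved in Appendix D.

**Algorithm 1 (Estimation with unknown channels).**

1. For each $i$, choose a set $B_i\ni i$ of $N$ nodes that is connected in the graph $\{jk:\tilde\rho_{jk}\ge\alpha/(2K)\}$.
2. Put $\kappa=(\alpha/(4K^2))^N$. Find $\Sigma'\in\mathcal K_N(\kappa)$ and $\mathbf q'\in[q,1]^{B_i}$ such that $|q'_AS_A(\Sigma')-\hat\mu_A|\le2\nu q^{|A|}$ for all $A\subset B_i$ of size two or four. Set $\hat q_i=q'_i$.
3. Output $\hat\rho_{ij}=\sin\big(\pi\hat\mu_{ij}/(2\hat q_i\hat q_j)\big)$.

**Theorem 3 (Minimax sample complexity).** There are $c,C,\zeta_0>0$ such that the following holds for $d\ge N$, $0<\zeta\le\zeta_0$ and $0<\delta<1$.

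1. Let $\Sigma\in\mathcal P_d(\alpha)$ and $n\ge Cq^{-8}\zeta^{-2}\log(d/\delta)$. With probability at least $1-\delta$, Algorithm 1 with $\nu=c\zeta$ achieves
$$\max_i|\hat q_i/q_i-1|\le\zeta,\qquad\max_{i\ne j}|\hat\rho_{ij}-\rho_{ij}|\le\zeta.$$
For fixed $\alpha,\beta,q,\zeta$, it takes $O(nd^2+d^3)$ operations.
2. If $q\le1/4$, every estimator that achieves the second inequality with probability at least $3/4$, for all such models and gains, needs $n\ge cq^{-8}\zeta^{-2}\log d$.

*Proof.* *Part 1.* By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ we have $|\hat\mu_A-\mu_A|\le\nu q^{|A|}$ for all $A$ of size two or four. Assume this event.

By Lemma 6, for small $\nu$ the graph in Step 1 contains every pair with $|\rho_{jk}|\ge\alpha$, and each of its edges has $|\rho_{jk}|\ge\alpha/(4K^2)$. Thus $B_i$ exists, and (1) gives $\Sigma_{B_i}\in\mathcal K_N(\kappa)$.

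The true parameters satisfy Step 2 with half the allowed error. A solution can therefore be found in a finite net that does not depend on $d$ or $n$. Any solution satisfies the hypothesis of Lemma 5 with $t_j=q_j/q'_j$ and tolerance $3\nu$, because $q_A\ge q^{|A|}$. Hence $\hat q_i/q_i=1+O(\nu)$, and (2) gives $\hat\rho_{ij}=\rho_{ij}+O(\nu)$.

*Part 2.* Split the nodes into $m=\lfloor d/N\rfloor$ independent blocks with sizes between $N$ and $2N$. In the base model, all angles within blocks equal $\arcsin\beta$ and all gains equal $q$. The $j$th alternative multiplies the angles of block $j$ by $1-h$ and its gains by $(1-h)^{-1/2}$.

Take $h=C'\zeta$, with $C'$ large enough that the correlations change by more than $2\zeta$. For small $\zeta_0$, all these models lie in $\mathcal P_d(\alpha)$ and have gains at most $1/2$. Their second moments agree, and each higher moment within a block changes by $O(hq^4)$. By (5), each divergence from the base model is $O(\zeta^2q^8)$. The Fano-Le Cam bound finishes the proof, since $\log(m+1)\ge c\log d$. ∎

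## V. Structure Learning of Trees

Fourth moments are attenuated by $q^4$, which explains the factor $q^{-8}$ in Theorem 3. In a tree with a long path, second moments suffice. The next lemma describes five nodes near such a path, together with their relative correlations $u_b$ to a very distant node.

**Lemma 7 (Rigidity along a path).** Let $1=u_0<u_1<u_2<u_3$ and $v_1>v_2>v_3>v_4>0$. For $0\le b<c\le4$, assume $u_bv_c<1$ and put $\theta_{bc}=\arcsin(u_bv_c)$. Let $u',v',\theta'$ be a second such system. If $\mathbf t>0$ and

$$\theta'_{bc}=t_bt_c\theta_{bc}\quad(b<c),\qquad u'_b=u_bt_b/t_0\quad(b\le3),$$

then $\mathbf t=\mathbf 1$.

*Proof.* See Appendix E.

**Theorem 4 (Exact tree recovery).** There are constants $C,c,D_0$ such that the following holds.

1. Trees in $\mathcal T_d$ of diameter at least $D_0$ can be recovered exactly, with probability at least $1-\delta$, from the empirical second moments of $n\ge Cq^{-4}\log(d/\delta)$ samples.
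2. For $d\ge N$, all trees in $\mathcal T_d$ can be recovered exactly, with probability at least $1-\delta$, if
$$n\ge Cq^{-4}\log\frac d\delta+Cq^{-8}\log\frac{\min\{d,2/q\}}\delta.\tag{8}$$
3. For $d\ge4$ and $q\le1/2$, success probability $3/4$ requires $n\ge cq^{-4}\log d$. This holds even if all gains are known to equal $q$, and the tree has degree at most four and diameter at least $d/4$.
4. For $d\ge4$ and $q\le c$, recovering a star with unknown gains with probability $3/4$ requires $n\ge c_dq^{-8}$, where $c_d>0$ depends only on $d$ and $\alpha$.

For fixed $\alpha,\beta,q$, the estimators in Parts 1 and 2 run in time polynomial in $n$ and $d$.

*Proof.* By (2) and (3), it suffices to estimate every $\log q_i$ within a small constant $\zeta=\zeta(\alpha,\beta)$. We then apply Step 3 of Algorithm 1 and the Chow-Liu algorithm.

We will choose constants $\omega$, $L$ and $\nu$, in that order. With $Cq^{-4}\log(d/\delta)$ samples, all second moments have error at most $\nu q^2$ with probability at least $1-\delta/3$. Assume this event.

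*Part 1.* Put $\ell=\log(2K)$ and $H=20\ell$, and let $L\ge5H$. The distances $D_{ij}=-\log|\rho_{ij}|$ form a tree metric with edge lengths at most $\ell$. Let $\tilde D_{ij}=-\log\tilde\rho_{ij}$. By Lemma 6, for small $\nu$ we have $|\tilde D_{ij}-D_{ij}|\le\ell$ whenever either distance is at most $2L$.

A *ladder* from $i$ is a list of nodes $x_0=i,x_1,\dots,x_4,z$ such that, for $1\le b\le4$,

$$|\tilde D_{iz}-L|\le2\ell,\qquad|\tilde D_{ix_b}-bH|\le2\ell,\qquad|\tilde D_{x_bz}-(L-bH)|\le2\ell.$$

If some node is at distance at least $L$ from $i$, a ladder exists. Indeed, on the path to that node we can take nodes within $\ell/2$ of the positions $H,2H,3H,4H,L$.

In any ladder, the true distances are within $3\ell$ of these nominal values. The projection of $x_b$ onto the path from $i$ to $z$ lies at distance $(D_{ix_b}+D_{iz}-D_{x_bz})/2$ from $i$, which is within $4.5\ell$ of $bH$. The projections therefore occur in order, and for $b<c$,

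$$|\rho_{x_bx_c}|=u_bv_c,\qquad\text{where }u_b=|\rho_{x_bz}/\rho_{iz}|,\quad v_c=|\rho_{ix_c}|.$$

These parameters lie in the compact box $\mathcal U$ defined by

$$u_0=1,\qquad|\log u_b-bH|\le6\ell,\qquad|\log v_c+cH|\le3\ell.$$

The box does not depend on $L$, and each of its points is a system as in Lemma 7.

Write $q_b$ for $q_{x_b}$. For $0\le b<c\le4$,

$$|\mu_{x_bx_c}|=\frac2\pi q_bq_c\arcsin(u_bv_c),\qquad\Big|\frac{\mu_{x_bz}}{\mu_{iz}}\Big|=\frac{q_b}{q_0}u_b\,(1+o(1)),\tag{9}$$

where $o(1)\to0$ uniformly as $L\to\infty$, since $\arcsin(x)/x\to1$ as $x\to0$.

The FC finds $(u',v')\in\mathcal U$ and $\mathbf q'\in[q,1]^5$ for which the right sides of (9), without the $o(1)$, match the empirical left sides within factors $e^{\pm\omega}$. It sets $\hat q_i=q'_0$.

Given $\omega$, take $L$ large and then $\nu$ small, so that the true parameters match within $e^{\pm\omega/2}$. A solution then exists in a fixed finite net. For any solution, $t_b=q_b/q'_b$ satisfies the equations of Lemma 7 within factors $e^{\pm2\omega}$.

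These equations bound each $t_bt_c$ above and below, so $\mathbf t$ stays in a compact subset of $(0,\infty)^5$. Every limit point as $\omega\to0$ satisfies the equations exactly. Lemma 7 thus gives $|\log t_0|\le\zeta$ for a sufficiently small $\omega$.

If the diameter is at least $D_0=2L/\log(1/\beta)$, every node has a ladder. This proves Part 1.

*Part 2.* If every node has a ladder, proceed as above. Otherwise some node is within distance $L$ of all the others, so $|\rho_{ij}|\ge\kappa:=e^{-2L}$ for all pairs. For small $\nu$ the signs of the $\hat\mu_{ij}$ are correct, and we may change signs to make $\Sigma$ positive MTP$_2$.

Let $m=\lceil q^{-2}\rceil$, and call the first $\min\{d,N+3m\}$ nodes *anchors*. Apply Theorem 3, with $\kappa$ in place of $\alpha$, to the anchors and half of the samples. With probability at least $1-\delta/3$, it gives their gains $\hat q_j\in[q,1]$ with relative error at most $\nu$. This accounts for the second term of (8).

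If other nodes remain, choose three disjoint groups $G_1,G_2,G_3$ of $m$ anchors each. For each remaining node $i$, define

$$Z_a=\frac1m\sum_{j\in G_a}\frac{Y_j}{\hat q_j},\qquad W_i=Y_iZ_1Z_2Z_3.$$

Condition on the first half of the samples. Given $\mathbf U$, the $Z_a$ are independent, with means at most $2$ in absolute value and variances at most $1/(mq^2)\le1$. Thus $\mathbb EW_i^2\le125$, and also $|W_i|\le q^{-3}$.

By Bernstein's inequality, the mean $\hat W_i$ over the second half of the samples deviates from $\mathbb EW_i$ by more than $\nu q$ with probability at most $2\exp(-cn\nu^2q^4)$. So, with probability at least $1-\delta/3$, all remaining nodes satisfy

$$\hat W_i=q_i\big(\operatorname{avg}_JS(\Sigma_{\{i\}\cup J})+O(\nu)\big),\tag{10}$$

where $J$ ranges over $G_1\times G_2\times G_3$.

For a trial gain $g$, let $\Sigma_J(g)$ be the matrix on $\{i\}\cup J$ with angles $\pi\hat\mu_{jk}/(2\hat q_j\hat q_k)$, using $g$ as $\hat q_i$. Accept $g$ if both of the following hold:

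- For every $J$, these angles are within $C_1\nu$ of those of a positive member of $\mathcal K_4(\kappa)$.
- $|\operatorname{avg}_JS(\Sigma_J(g))-\hat W_i/g|\le C_1\nu$.

For a suitable constant $C_1$ and all small $\nu$, every $g$ with $|\log(g/q_i)|\le\nu$ is accepted. A grid search therefore finds an accepted value.

Suppose an accepted $g$ has $|\log t|\ge\zeta$, where $t=q_i/g$. Up to relative errors $O(\nu)$, the angles of $\Sigma_J(g)$ are those of $(t,1,1,1)*\Sigma_{\{i\}\cup J}$. In particular, $t$ is bounded above and below.

By Lemma 3 and compactness of $\mathcal K_4(\kappa)$, there is $c>0$ such that, for all small $\nu$ and every $J$,

$$\operatorname{sign}(1-t)\,\big[S(\Sigma_J(g))-tS(\Sigma_{\{i\}\cup J})\big]\ge c.$$

Averaging over $J$ contradicts (10) and the second acceptance condition when $\nu$ is small. Hence every accepted value has the required accuracy.

*Part 3.* Let $m=\lfloor d/4\rfloor$, and take a path of $d-3m$ nodes. To each of $m$ path nodes attach two children, and attach one grandchild to the first child. All edge correlations equal $\alpha$. The $j$th alternative moves the $j$th grandchild to the second child.

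Reveal the Gaussian values on the path to the FC. Given these values, the attached triples are independent. Moving a grandchild preserves the three conditional means in its triple, and all higher conditional moments are at most $q^2$ in absolute value. By (5), the divergence is $O(q^4)$. The Fano-Le Cam bound gives the claim.

*Part 4.* Take a star with all edge correlations $\alpha$. Give the hub gain $q$ and the leaves gain $\lambda q$, where $\lambda=\arcsin(\alpha)/\arcsin(\alpha^2)$ and $\lambda q\le1/2$. Every second moment equals $(2/\pi)\lambda q^2\arcsin\alpha$, whichever node is the hub. By (5), two choices of hub have divergence at most $C_dq^8$. Apply the same bound with two models. ∎

**Remark 3.** The bound (8) has the optimal order both for fixed $d$ as $q\to0$, and whenever $\log d\ge q^{-4}\log(2/q)$.

**Remark 4.** The upper bounds use only that the $Y_i$ are conditionally independent given $\mathbf X$, that $|Y_i|\le1$, and that $\mathbb E[Y_i\mid\mathbf X]=q_iU_i$. They therefore cover networks in which signs cross a mixture of BSCs, erasure channels (record an erasure as $0$), and zero-mean Gaussian channels with hard decisions.

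## VI. Conclusion

The signs of a large totally positive Gaussian model carry enough information to identify the channels through which they pass. This removes the leaf ambiguity of other noisy tree models and extends to graphs with cycles. For trees of large diameter, it costs only a constant factor in samples.

Three questions remain open: whether $N(\beta)$ can be replaced by a small absolute constant, how the optimal constants depend on $\alpha$ and $\beta$, and what the exact sample complexity of short trees is between the two regimes of Remark 3.

## Appendix A: Proof of Lemma 1

*Part 1.* There are finitely many sign changes, so it suffices to show that a limit $\Sigma$ of MTP$_2$ members $\Sigma_k$ is nonsingular. Suppose it is singular. Along a subsequence, $\Sigma_k^{-1}/\|\Sigma_k^{-1}\|$ converges to a nonzero positive semidefinite matrix $P$ with nonpositive off-diagonal entries and $\Sigma P=0$.

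Take a nonzero irreducible diagonal block $P_I$ of $P$, so that $\Sigma_IP_I=0$. This is impossible if $|I|=1$. If $|I|\ge2$, the Perron-Frobenius theorem shows that the smallest eigenvalue of $P_I$ is simple. Then $\operatorname{rank}P_I\ge|I|-1$, so $\Sigma_I$ has rank one. This contradicts $\beta<1$.

*Part 2.* Let $\rho$ be the largest off-diagonal entry. By concavity of the sine, all off-diagonal entries lie in $[e^{-\eta}\rho,\rho]$. The matrix is therefore within $3\eta\rho$, in operator norm, of $\Sigma_0=(1-\rho)I+\rho\mathbf 1\mathbf 1^T$.

It follows that the matrix is positive definite, and that its inverse is within $6\eta\rho/(1-\beta)^2=0.6\rho$ of $\Sigma_0^{-1}$. The off-diagonal entries of $\Sigma_0^{-1}$ equal $-\rho/((1-\rho)(1+3\rho))\le-0.75\rho$. ∎

## Appendix B: Proofs of Lemmas 2–4

### 1) A formula for the gradient of the defect

Fix $R$, and regard $S$ and $\Delta_0$ as functions of $\boldsymbol\theta=(\theta_1,\theta_2,\theta_3)$, where $\theta_j=\theta_{0j}$. Both vanish at $\boldsymbol\theta=0$. Write $s_j,c_j,\tau_j$ for the sine, cosine and tangent of $\theta_j$. Throughout, $\{j,k,l\}=\{1,2,3\}$.

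The correlation matrix $Q$ of $(X_1,X_2,X_3)$ given $X_0$ has entries $r_{jk}=(\rho_{jk}-s_js_k)/(c_jc_k)$. Define

$$\gamma_{jk}=\frac{r_{jk}-r_{jl}r_{kl}}{1-r_{kl}^2},\qquad e_j(\mathbf y)=y_j-\gamma_{jk}y_k-\gamma_{jl}y_l=\frac{(Q^{-1}\mathbf y)_j}{(Q^{-1})_{jj}},$$

$$M_j=\theta_k(\tau_l-r_{kl}\tau_k)+\theta_l(\tau_k-r_{kl}\tau_l).$$

We claim that

$$\mathbf y\cdot\nabla\Delta_0=\frac4{\pi^2\sqrt{\det Q}}\sum_jM_j\,e_j(\mathbf y).\tag{11}$$

By (4), $\partial S/\partial\theta_j=4\phi_j/\pi^2$, where

$$\sin\phi_j=\frac{r_{kl}-r_{jk}r_{jl}}{\sqrt{(1-r_{jk}^2)(1-r_{jl}^2)}},\qquad\cos\phi_j=\sqrt{\frac{\det Q}{(1-r_{jk}^2)(1-r_{jl}^2)}}.$$

Differentiation gives $\sqrt{\det Q}\,d\phi_j=dr_{kl}-\gamma_{lj}\,dr_{jk}-\gamma_{kj}\,dr_{jl}$. Collecting terms,

$$\sqrt{\det Q}\,\sum_jy_j\,d\phi_j=\sum_je_j(\mathbf y)\,dr_{kl}.$$

Since $\partial r_{kl}/\partial\theta_k=-(\tau_l-r_{kl}\tau_k)$, the derivative of $r_{kl}$ in direction $\boldsymbol\theta$ is $-M_j$. Now (11) follows from $\nabla\Delta_0=-(\nabla^2S)\boldsymbol\theta$.

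### 2) Proof of Lemma 2

Replace $\mathbf s$ by $\lambda\mathbf s$ for $0<\lambda\le1$. The hypotheses persist, and $d\boldsymbol\theta/d\lambda=\boldsymbol\tau/\lambda$. By (11), it suffices to show that the hypotheses imply $\sum_jM_je_j(\boldsymbol\tau)>0$.

Put $\mathbf w=R^{-1}\mathbf s$, which is nonnegative and nonzero. The Sherman-Morrison formula gives

$$Q^{-1}\boldsymbol\tau=\operatorname{diag}(c_j)(R-\mathbf s\mathbf s^T)^{-1}\mathbf s=\frac{\operatorname{diag}(c_j)\,\mathbf w}{1-\mathbf s^T\mathbf w}.$$

So the $e_j(\boldsymbol\tau)$ are nonnegative and not all zero. Also, by (1) applied to $R$,

$$\tau_l-r_{kl}\tau_k=\frac{s_l-\rho_{kl}s_k}{c_lc_k^2}=\frac{w_l(1-\rho_{kl}^2)+w_j(\rho_{jl}-\rho_{jk}\rho_{kl})}{c_lc_k^2}\ge0.$$

The equalities $s_l=\rho_{kl}s_k$ and $s_k=\rho_{kl}s_l$ cannot both hold. Hence every $M_j>0$. ∎

### 3) Proof of Lemma 3

For $u\in[t,1]$, put $\mathbf s(u)=(\sin u\theta_j)_j$. We first show that $R^{-1}\mathbf s(u)\ge0$. The $j$th inequality reads

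$$\sum_{k\ne j}b_k\frac{\sin u\theta_k}{\sin u\theta_j}\le1,\qquad\text{where }b_k=-\frac{(R^{-1})_{jk}}{(R^{-1})_{jj}}\ge0.\tag{12}$$

It holds at $u=t$ and at $u=1$.

Put $x=u\theta_j$, $a=\theta_k/\theta_j$, $h(x)=\sin(ax)/\sin x$ and $v(x)=x\cot x$. The function $v$ is decreasing, and

$$(h'\sin^2x)'=(1-a^2)h\sin^2x,\qquad(v'\sin^2x)'=-2\sin^2x.$$

Integrating from zero gives

$$\frac{dh}{dv}=\frac{\int_0^x(a^2-1)h(y)\sin^2y\,dy}{2\int_0^x\sin^2y\,dy}.$$

Because $xh'/h=v(ax)-v(x)$, the function $(a^2-1)h$ is nonincreasing. So is its weighted running average. Thus $dh/dv$ is nondecreasing in $v$.

The left side of (12) is therefore convex in $v(u\theta_j)$, and (12) holds throughout $[t,1]$.

Next, the derivative of $\mathbf s(u)^TR^{-1}\mathbf s(u)$ is $2\,\mathbf s'(u)^TR^{-1}\mathbf s(u)\ge0$. This quantity is below one at $u=1$, hence on all of $[t,1]$. So the intermediate matrices are positive definite. Lemma 2 applies to each of them, and (7) gives the result. ∎

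### 4) Proof of Lemma 4

In this proof, the constants in $O(\cdot)$ are absolute. For small $\theta_*$, the matrix $\mathbf t*\Sigma$ is diagonally dominant and hence positive definite. Apply the notation of (11) to this matrix, and put

$$x_{kl}=\rho_{kl}s_k/s_l,\qquad E_j=1-x_{kj}-x_{lj}+x_{kl}x_{lj}+x_{lk}x_{kj}.$$

Compare $\mathbf t*\Sigma$ with the correlation matrix of the variables $t_iX_i+\sqrt{1-t_i^2}\,V_i$, where the $V_i$ are independent standard Gaussians. This comparison matrix is MTP$_2$, because it is a marginal of a model obtained by attaching leaves to $\mathbf X$. Corresponding entries of the two matrices have ratios $1+O(\theta_*^2)$.

In the comparison matrix, (1) gives $0<x_{kl}\le1$. Nonnegativity of the regression coefficient of node $0$ on node $j$ reads $1-(1-E_j)/(1-\rho_{kl}^2)\ge0$, so $E_j\ge0$. For $\mathbf t*\Sigma$, it follows that

$$0<x_{kl}\le1+O(\theta_*^2),\qquad E_j\ge-O(\theta_*^2).$$

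Both $\theta_j$ and $\tau_j$ equal $s_j(1+O(\theta_*^2))$, and $r_{kl}s_k/s_l=x_{kl}+O(\theta_*^2)$. Consequently,

$$\frac{M_j}{s_ks_l}=2-x_{kl}-x_{lk}+O(\theta_*^2),\qquad\frac{e_j(\boldsymbol\theta)}{s_j}=E_j+O(\theta_*^2).$$

Whenever $s_k\le s_l$, we have $x_{kl}\le\theta_*$. So the first ratio lies between $1-O(\theta_*)$ and $3$, and an index $j$ with the largest $s_j$ has $E_j\ge1-2\theta_*$. For small $\theta_*$, this gives

$$\sum_jM_je_j(\boldsymbol\theta)\ge s_1s_2s_3\,(1-O(\theta_*))>0$$

for every $\mathbf t\in(0,1]^4$.

By (11), $\Delta_0(\mathbf t*\Sigma)$ is strictly increasing in $t_0$. It tends to zero as $t_0\to0$, so it is positive. The same argument applies to the other three nodes. ∎

## Appendix C: Proof of Theorem 2

Identify a matrix with its array $\theta$ of angles, and let $\Omega_m$ be the open set of arrays of positive definite $m\times m$ matrices. This set is star-shaped about $0$. Indeed, for $0\le a\le1$ the Taylor coefficients of $\sin(a\arcsin x)$ are nonnegative with sum at most one, so the Schur product theorem applies. We must show that, for almost every $\theta\in\Omega_d$, the only solution of (6) with $\mathbf t*\theta\in\Omega_d$ is $\mathbf t=\mathbf 1$.

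*Step 1: five nodes.* Consider the analytic map

$$\Psi:\Omega_5\times(0,\infty)^5\to\mathbb R^{15},\qquad\Psi(\theta,\mathbf g)=\big(\mathbf g*\theta,\ (g_AS_A(\theta))_{|A|=4}\big).$$

Solutions $\mathbf t$ of (6) correspond to the preimages $(\mathbf t*\theta,1/\mathbf t)$ of $\Psi(\theta,\mathbf 1)$. At such a point, $\Psi$ is nonsingular exactly when the $5\times5$ matrix $(\partial\Lambda_A/\partial t_i)$ is invertible.

At equal positive angles and $\mathbf t=\mathbf 1$, index each $A$ by the node it omits. By (7) and Lemma 2, that matrix is then a nonzero multiple of $\mathbf 1\mathbf 1^T-I$. So the analytic Jacobian determinant of $\Psi$ is nonzero almost everywhere, and preimages of null sets are null.

By Sard's theorem, $\Psi(\theta,\mathbf g)$ is a regular value for almost every $(\theta,\mathbf g)$. This property does not depend on $\mathbf g$, because rescaling $\mathbf g$ acts on the image by an invertible diagonal map. Hence, for almost every $\theta$, all solutions $\mathbf t$ are nonsingular. By the implicit function theorem, the nonsingular solutions are covered by countably many analytic graphs of solutions $\mathbf t=f(\theta)$, each defined on an open box.

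*Step 2: six or more nodes.* Suppose that the set of $\theta\in\Omega_d$ with a solution $\mathbf t\ne\mathbf 1$ is not null. By Step 1 and countability, we can fix one graph $f^B$ for each five-node set $B$ so that, on a non-null set of $\theta$, such a solution restricts to $f^B(\theta_B)$ for all $B$.

For $i\in B\cap B'$, the analytic functions $f_i^B$ and $f_i^{B'}$ agree on a non-null set. They therefore agree on the open box where all the chosen graphs are defined, and together they define a function $\mathbf t(\theta)$.

Since $d\ge6$, for every node $i$ and pair $jk$ there is a set $B\ni i$ that omits $j$ or $k$. Thus $\partial t_i/\partial\theta_{jk}=0$, and $\mathbf t$ is a constant different from $\mathbf 1$.

For $|A|=4$, the identity $S_A(\mathbf t*\theta)=t_AS_A(\theta)$ now holds on an open set. By analyticity, it holds on the star-shaped set $\{\theta\in\Omega_4:\mathbf t*\theta\in\Omega_4\}$, and in particular near $0$.

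Up to terms of order three, $\rho_{kl\cdot ij}=\theta_{kl}-\theta_{ik}\theta_{il}-\theta_{jk}\theta_{jl}$. By (4), the Taylor coefficient of $\theta_{ij}\theta_{ik}\theta_{il}$ in $S_A$ is $-4/\pi^2$. Comparing this coefficient on both sides gives $t_i^2=1$ for every $i$, a contradiction. ∎

## Appendix D: Proofs of Lemmas 5 and 6

*Proof of Lemma 5.* Here all constants depend on $\kappa$ and $\beta$. If $\nu_0<\kappa/\pi$, the conditions on pairs force $\Sigma$ and $\Sigma'$ to have the same signs, so we may take both to be positive MTP$_2$. They also bound each $t_it_j$ above and below. The same follows for $t_i^2=(t_it_j)(t_it_k)/(t_jt_k)$.

By Lemma 1, every limit point as $\nu\to0$ is an exact solution of (6) within $\mathcal K_N(\kappa)$. Theorem 1 then shows that $\mathbf t\to\mathbf 1$ uniformly.

On a neighborhood of the positive part of $\mathcal K_4(\kappa)$, the function $S$ is Lipschitz, and by Lemma 2 the defects lie between two positive constants. The angles of $\Sigma'$ and $\mathbf t*\Sigma$ differ by $O(\nu)$, so $|\Lambda_A(\mathbf t)-\Lambda_A(\mathbf 1)|=O(\nu)$. Integrating (7) along $u_i=t_i^\lambda$ gives, for small $\nu_0$,

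$$\Big|\sum_{i\in A}w_{A,i}\log t_i\Big|\le C\nu\quad\text{for }|A|=4,\qquad\text{with }c\le w_{A,i}\le C.$$

Among seven nodes, four have $\log t_i$ all nonnegative or all nonpositive. For these four, $|\log t_i|=O(\nu)$. Combining any other node with three of them gives the same bound for that node. ∎

*Proof of Lemma 6.* We have $(2/\pi)|\rho_{ij}|\le|S_{ij}|\le|\rho_{ij}|$. In the definition of $g_i^2$, each numerator is at most $|\mu_{ij}\mu_{ik}|$. Each denominator is positive and at least $|\mu_{jk}|$. By (1), $g_i^2\le(\pi/2)q_i^2$.

By (1) and the assumption on $\Sigma$, there are distinct $j,k$ with $|\rho_{ij}|,|\rho_{ik}|\ge\alpha^2$. For them, the numerator is at least $q_i^2q_jq_k\alpha^4/4$, and the denominator is at most $2q_jq_k$. Hence $g_i^2\ge q_i^2/K$.

The claim follows from these two bounds and $|\hat\mu_{ij}/(q_iq_j)-S_{ij}|\le\nu$. ∎

## Appendix E: Proof of Lemma 7

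On $(0,\pi/2)$, put $\Gamma(\theta)=\log(\theta/\sin\theta)$ and $\Xi(\theta)=\log(\tan\theta/\theta)$. Direct differentiation gives

$$\frac{d\Gamma}{d\log\theta}=1-\theta\cot\theta,\qquad\frac{d\Gamma}{d\log\sin\theta}=\frac{\tan\theta}\theta-1,\qquad\frac{d\Xi}{d\Gamma}=\Big(\int_0^1\frac{\tan^2x\theta}{\tan^2\theta}\,dx\Big)^{-1}-1.$$

All three derivatives are positive and strictly increasing. For the third, $\tan(x\theta)/\tan\theta$ decreases in $\theta$ for $0<x<1$, because $d\log\tan\theta/d\log\theta=2\theta/\sin2\theta$ increases. Thus $\Gamma$ is increasing and strictly convex both in $\log\theta$ and in $\log\sin\theta$, and $\Xi$ is increasing and strictly convex in $\Gamma$.

Since $\theta_{bc}/\theta_{0c}=u_b\exp(\Gamma(\theta_{bc})-\Gamma(\theta_{0c}))$, the hypotheses give

$$\Gamma(\theta'_{bc})-\Gamma(\theta'_{0c})=\Gamma(\theta_{bc})-\Gamma(\theta_{0c}).\tag{13}$$

Hence $F_c=\Gamma(t_bt_c\theta_{bc})-\Gamma(\theta_{bc})$ does not depend on $b<c$. By exchanging the two systems, we may assume $F_4\ge0$.

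*Case 1: $F_4=0$.* Then $t_0=t_1=t_2=t_3=1/t_4$. The increment $\Gamma(t_0^2\theta)-\Gamma(\theta)$ takes the same value at $\theta_{02}$ and at $\theta_{12}>\theta_{02}$. Strict convexity in $\log\theta$ forces $t_0=1$, so $\mathbf t=\mathbf 1$.

*Case 2: $F_4>0$.* The angles $\theta_{b4}$ increase with $b$, so strict convexity in $\log\theta$ gives

$$t_0>t_1>t_2>t_3.\tag{14}$$

In particular, $1<u'_1<u_1$. We will derive $t_2<t_3$.

For a level $m>0$, define angles $\varphi(m)<\psi(m)$ by

$$\sin\psi=u_1\sin\varphi,\qquad\Gamma(\psi)-\Gamma(\varphi)=m.$$

Define $\bar\varphi(m)$ and $\bar\psi(m)$ in the same way with $u'_1$ in place of $u_1$. By monotonicity and convexity in $\log\sin\theta$, the level is strictly increasing in both $\varphi$ and $u_1$. It tends to zero with $\varphi$.

For $c=2,3$, put $m_c=\Gamma(\theta_{1c})-\Gamma(\theta_{0c})$. Since $v_3<v_2$, we have $m_3<m_2$. By (13), all four functions are defined and smooth on $(0,m_2]$. They satisfy $\bar\varphi>\varphi$ there, and

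$$\frac{\bar\varphi(m_c)}{\varphi(m_c)}=\frac{\theta'_{0c}}{\theta_{0c}}=t_0t_c\qquad(c=2,3).$$

Differentiating the defining equations gives

$$\frac{dm}{d\log\varphi}=\frac{\tan\psi/\psi}{\tan\varphi/\varphi}-1=e^{\Xi(\psi)-\Xi(\varphi)}-1,$$

and likewise for the barred angles.

The intervals $[\Gamma(\varphi),\Gamma(\psi)]$ and $[\Gamma(\bar\varphi),\Gamma(\bar\psi)]$ have the same length $m$, and the second lies further to the right. Strict convexity of $\Xi$ in $\Gamma$ therefore gives

$$\Xi(\bar\psi)-\Xi(\bar\varphi)>\Xi(\psi)-\Xi(\varphi)>0.$$

So $d\log\bar\varphi/dm<d\log\varphi/dm$, and $\bar\varphi/\varphi$ is strictly decreasing in $m$. As $m_2>m_3$, this gives $t_2<t_3$, contradicting (14). ∎
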